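\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kn}{\mathrm{kn}}
\newcommand{\hid}{\mathrm{hid}}
\newcommand{\real}{\mathrm{real}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\midp}{mid}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}

\title{Minimax Field Estimation from One-bit Sensors in Bounded Noise by Coding Across Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of fields bounded by $a$ is to be reconstructed from $N$ noncooperating one-bit comparators with uniformly random thresholds. The readings carry zero-mean noise of unknown distribution bounded by $b$, and each sensor sends $r\le1$ bits per snapshot. With $L$ spatial cells, the time-sharing scheme of Wang, Ishwar, and Saligrama has pointwise mean squared error (MSE) at most a squared bias plus $L(a+b)^2/(Nr)$. We improve this bound using encoders that share random seeds with the fusion center. Suppose that the thresholds are independent over time and known to the fusion center, and that a bound on the modulus of continuity is given. Then parities of comparator outputs achieve an MSE of the order of the squared modulus plus $Lb^2/(Nr)+Lab/N+L^2a^2/N^2$. Here $1/r$ is an integer dividing the number of snapshots, and $Nr$ is at least a constant times $\max\{L,\log^2N\}$. Optimized over $L$ and capped at $a^2$, this is the minimax MSE up to absolute constants, for every concave modulus and every noise level. If the thresholds are hidden, the earlier bound has the optimal order, but for $r<1$ long blocks improve its constant. For spatially constant fields, fixed $b>0$ and $r$, and long blocks, we find the exact asymptotic minimax constant in both models.
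\end{abstract}

\section{Introduction and Overview}

We consider a network of $N$ sensors that observes $T$ snapshots of an unknown deterministic field on the unit cube. The field is bounded by $a$, and each reading is perturbed by zero-mean noise bounded by $b$. Nothing else is known about the marginal noise distributions. A sensor learns only whether its reading exceeds a threshold drawn uniformly from $[-c,c]$, where $c=a+b$. Without hearing from any other node, it compresses its $T$ comparator outputs to $rT$ bits. A fusion center must then estimate every snapshot at every point.

This problem was formulated by Wang, Ishwar, and Saligrama \cite{WIS}, building on \cite{Masry,Luo}. They divide the cube into $L=l^d$ cells, let the sensors of a cell take turns reporting, and average the reported bits. Their main theorem \cite[Theorem~III.1]{WIS} bounds the MSE at point $x$ of snapshot $t$, at rate $r=1/M$, by
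\begin{equation}\label{eq:old}
\omega_t^2(1/l,x)+\frac{LMc^2}{N},
\end{equation}
where $\omega_t$ is the local modulus of continuity.\footnote{We use the maximum norm. The bound in \cite{WIS} is written with the Euclidean modulus at radius $\sqrt d/l$, which is at least as large. The proof there gives both versions.} They show that the order $1/N$ is optimal for unbiased estimators of constant fields, and describe their results on the joint dependence on $N$, $T$, and $r$ as partial.

We show that (\ref{eq:old}) can be improved by an unbounded factor when the thresholds are independent over time and known to the fusion center. Once a coarse estimate of the field is available, a comparator output is predictable unless its threshold lies near the field value. Time-sharing can therefore spend most of its rate on predictable bits. In our scheme a sensor sends the \emph{parity} of several outputs from different snapshots. When all but one of them are predictable, the remaining one can be read off. Given a smoothness bound and a total rate $Nr$ of order at least $\max\{L,\log^2N\}$, the second term of (\ref{eq:old}) is in effect replaced by a constant times
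\[
\frac{LMb^2}{N}+\frac{Lab}{N}+\frac{L^2a^2}{N^2}.
\]
The compression factor $M$ no longer multiplies the range $a$ of the field. At low noise the exponent of the MSE improves as well. The comparators and the block length $M$ are those of \cite{WIS}.

We prove a matching lower bound for every concave modulus of continuity. We also prove that knowledge of the thresholds cannot be dispensed with: without it, only the constant in (\ref{eq:old}) can be improved. Finally, for dense networks and long blocks, we find the best coefficient of $L/N$ in both threshold models. All of our schemes use random seeds shared between each sensor and the fusion center, which \cite{WIS} does not need.

Wang and Ishwar \cite{WI} extended the analysis of \cite{WIS} to random deployments and series estimators, with a variance term still proportional to $c^2$. Kumar, Ishwar, and Ramchandran \cite{KIR} removed the redundancy among comparator outputs by distributed coding, for noiseless bandlimited fields and a designed dither. Minimax rates for nonparametric estimation under bit constraints are studied in \cite{ZL,YGH}, where the encoders see real-valued data. The closest recent results concern one scalar mean and one bit per sensor. Order-optimal nonadaptive schemes with general one-bit quantizers appear in \cite{Miao,LS2}, and the cost of restricting the quantizers to thresholds or intervals is determined in \cite{LS1,LS2}. The question here is how few \emph{transmitted} bits suffice when many snapshots of a nonconstant field are seen through noisy comparators.

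Section~\ref{sec:setup} fixes the model and Section~\ref{sec:results} states the results. Section~\ref{sec:scheme} describes the parity scheme. Section~\ref{sec:related} identifies the ideas taken from earlier work, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Distributed Field Reconstruction Setup}\label{sec:setup}

\subsection{Field Model}

Let $G=[0,1]^d$, with the maximum norm, and let $a>0$. The snapshots are functions $s_t:G\to[-a,a]$, $t=1,\dots,T$. No relation between different snapshots is assumed.

\begin{definition}\emph{(Moduli of continuity)}
The local modulus of $s_t$ is
\[
\omega_t(h,x)=\sup\{|s_t(x')-s_t(x)|:x'\in G,\ \|x'-x\|\le h\}.
\]
A \emph{concave modulus} is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. The class $\mathcal S(\omega)$ consists of the field sequences with $\omega_t(h,x)\le\omega(h)$ for all $t,h,x$.
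\end{definition}

In particular, $\mathcal S(0)$ is the class of spatially constant fields.

\subsection{Sensor Placement}

The sensors have known deterministic locations $x_1,\dots,x_N\in G$. For an integer $l\ge1$ we partition $G$ into $L=l^d$ cubes of side $1/l$, called \emph{$l$-cells}. A deployment is \emph{$l$-uniform} if every $l$-cell contains exactly $N/L$ sensors.

\subsection{Sensor Observation and Coding Models}

Sensor $i$ has readings and comparator outputs
\[
Y_{it}=s_t(x_i)+Z_{it},\qquad
B_{it}=\begin{cases}+1,&Y_{it}>R_{it},\\-1,&Y_{it}\le R_{it}.\end{cases}
\]
The noise class is that of \cite{WIS}: $\E Z_{it}=0$, $|Z_{it}|\le b$, and the vectors $(Z_{it})_{t\le T}$ are independent across sensors. The noise laws are unknown, need not be identical, and may have any dependence over time. The numbers $a$ and $b\ge0$ are known.

Each threshold $R_{it}$ is uniform on $[-c,c]$, where $c=a+b$. The thresholds are independent across sensors and independent of the noise. We distinguish two models.
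\begin{itemize}
\item \emph{Hidden thresholds.} The fusion center does not see the thresholds, and their dependence over time is arbitrary. This is the threshold model of \cite{WIS}.
\item \emph{Known thresholds.} All the $R_{it}$ are independent, and the fusion center knows their values. This describes an intentional dither which the fusion center can regenerate.
\end{itemize}

Let $0<r\le1$. In a \emph{rate-$r$ scheme}, sensor $i$ sends a message with at most $2^{rT}$ possible values. The message is a function of $(B_{it})_{t\le T}$ and of a random seed. The seeds are independent of the noise and the thresholds, and are known to the fusion center. There is no feedback and no communication between sensors.

\subsection{Field Reconstruction and Performance Criterion}

The fusion center computes $\widehat S_t(x)$ from the messages, the seeds, and the thresholds if they are known. The pointwise MSE is $D_t(x)=\E(\widehat S_t(x)-s_t(x))^2$.

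\begin{definition}\emph{(Minimax MSE)}
The worst-case MSE $D$ of a scheme is the supremum of $D_t(x)$ over $t$, $x$, the fields in $\mathcal S(\omega)$, and the admissible noise and threshold laws. Its infimum over all deployments and rate-$r$ schemes is written $D^*_\hid(\omega)$ or $D^*_\kn(\omega)$, according to the threshold model. As a benchmark, $D^*_\real(\omega)$ is the same quantity for encoders that see the real numbers $Y_{it}$.
\end{definition}

\section{Main Results}\label{sec:results}

\subsection{Achievable MSE Performance}

Put $C_0=10^4$. No attempt has been made to optimize the numerical constants.

\begin{theorem}\label{thm:parity}\emph{(Achievable MSE: parity coding with known thresholds)}
Let the thresholds be known, let $r=1/M$ for an integer $M$ dividing $T$, and let the deployment be $l$-uniform with $l$ a power of two. Fix $\Delta\ge0$, put
\[
w=b+\Delta+C_0\,cL/N,
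\]
and let $J$ be the least nonnegative integer with $2^Jw\ge c$. Assume that $N/M\ge C_0\max\{L,J^2\}$. Then there is a rate-$r$ scheme such that, for all fields, all admissible noise laws, and all $t$,
\begin{equation}\label{eq:main}
D_t(x)\le\omega_t^2(1/l,x)+520\,\frac LN\max\{cw,\ Mw^2\}
\end{equation}
at every point $x$ which satisfies
\begin{equation}\label{eq:local}
\omega_{t'}(2^k/l,x)\le2^k\Delta\quad\text{for all $t'\le T$ and all integers $k\ge0$.}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The scheme is given in Section~\ref{sec:scheme} and analyzed in Appendix~\ref{app:parity}.
\end{IEEEproof}

For fields in $\mathcal S(\omega)$, concavity gives (\ref{eq:local}) at every point with $\Delta=\omega(1/l)$.

\subsection{Order-Optimal Minimax MSE for Every Modulus}

With $l$ ranging over $1,2,4,\dots$ and $L=l^d$, define
\begin{align*}
\Psi_\kn&=\min_{l:\,L\le2Nr}\Big\{\omega^2(1/l)+\frac{Lb^2}{Nr}+\frac{Lab}{N}+\frac{L^2a^2}{N^2}\Big\},\\
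\Psi_\real&=\min_{l:\,L\le2Nr}\Big\{\omega^2(1/l)+\frac{Lb^2}{Nr}\Big\},\qquad
\Psi_\hid=\min_{l}\Big\{\omega^2(1/l)+\frac{Lc^2}{Nr}\Big\}.
\end{align*}

\begin{theorem}\label{thm:lower}\emph{(Lower bounds on the minimax MSE)}
There is an absolute constant $\kappa>0$ such that, for every concave modulus $\omega$, all $a,b,d,T$, and $Nr\ge1$,
\[
D^*_\bullet(\omega)\ge\kappa\min\{a^2,\Psi_\bullet\},\qquad \bullet\in\{\kn,\hid,\real\}.
\]
The bound for known thresholds remains true if the thresholds are given any joint law, as long as they are chosen independently of the fields and the noise.
\end{theorem}
\begin{IEEEproof}
The argument is in Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{corollary}\label{cor:order}\emph{(Minimax MSE with known thresholds)}
Let $r=1/M$ for an integer $M$ dividing $T$, let $N\ge2$, and assume $Nr\ge2C_0\log_2^2N$. For every concave modulus $\omega$ and all $a,b,d$, the minimax MSE $D^*_\kn(\omega)$ lies between two absolute constant multiples of $\min\{a^2,\Psi_\kn\}$.
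\end{corollary}
\begin{IEEEproof}
Only the upper bound remains, and the zero estimate has MSE at most $a^2$. Let $l$ attain $\Psi_\kn$. Put $l'=\max\{1,2^{-16}l\}$, $L'=(l')^d$, and $n=\lfloor N/L'\rfloor$. Either $L'=1$ or $L'\le2^{-15}N/M$. Use $N'=nL'\ge N/2$ sensors, deployed $l'$-uniformly, and take $\Delta=\omega(1/l')\le2^{16}\omega(1/l)$.

In both cases $N'/M\ge C_0L'$. Since $c/w\le N/C_0$, we have $J\le\log_2N$, so $N'/M\ge C_0J^2$. Thus Theorem~\ref{thm:parity} applies. Using $M\le n$, $2c\Delta/n\le\Delta^2+c^2/n^2$, and $c=a+b$, its bound is at most an absolute constant times
\[
\Delta^2+\frac{Mb^2}{n}+\frac{ab}{n}+\frac{a^2}{n^2}.
\]
As $n\ge N/(2L)$, this is at most an absolute constant times $\Psi_\kn$.
\end{IEEEproof}

\noindent\textbf{Implications:} Assume the conditions of Corollary~\ref{cor:order}, and let $\omega(1/l)\le\epsilon\le a$. To reach an MSE of order $\epsilon^2$, it is enough to have, up to constants,
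\[
N\ge L\,\frac{a(b+\epsilon)}{\epsilon^2}\ \text{ sensors}\qquad\text{and}\qquad
Nr\ge L\,\frac{(b+\epsilon)^2}{\epsilon^2}\ \text{ bits per snapshot.}
\]
The bound (\ref{eq:old}) asks for $Lc^2/\epsilon^2$ bits per snapshot. Comparison with $\Psi_\real$ shows that, with enough sensors, comparators need no more bits in order than sensors of infinite precision.

For H\"older fields, take $\omega(h)=h^\gamma$ with $0<\gamma\le1$, $a=1$, and $b\le1$. Balancing the bias against each of the other terms of $\Psi_\kn$, and against the constraint on $L$, gives
\[
D^*_\kn=\Theta\Big(\max\Big\{\Big(\frac{b^2}{Nr}\Big)^{\frac{2\gamma}{2\gamma+d}},\ \Big(\frac bN\Big)^{\frac{2\gamma}{2\gamma+d}},\ N^{-\frac{2\gamma}{\gamma+d}},\ (Nr)^{-\frac{2\gamma}{d}}\Big\}\Big).
\]
The best choice of $L$ in (\ref{eq:old}) gives order $(Nr)^{-2\gamma/(2\gamma+d)}$ whatever the noise level. For example, let $d=\gamma=1$, $r=N^{-1/2}$, and $b\le N^{-1/2}$. Then (\ref{eq:old}) gives $N^{-1/3}$, while the minimax order is $N^{-1}$. Knowledge of the thresholds does not explain this gain by itself. Under time-sharing a snapshot is seen through only $Nr$ comparators, and Theorem~\ref{thm:lower} then forces an MSE of order at least $N^{-1/2}$.

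\subsection{Exact Constants for Dense Networks}

For $|\rho|\le1$ let
\[
\iota(\rho)=\frac{1+\rho}2\log_2(1+\rho)+\frac{1-\rho}2\log_2(1-\rho)
=\frac1{\ln2}\sum_{j\ge1}\frac{\rho^{2j}}{2j(2j-1)}.
\]
A random sign with mean $\rho$ has entropy $1-\iota(\rho)$. Define $\phi$ on $[0,1]$ by $\phi(\iota(\rho))=\rho^2$, and set $\phi(u)=1$ for $u>1$. The series shows that $\iota$ is increasing and strictly convex in $\rho^2$. Hence $\phi$ is continuous, nondecreasing, and concave. Moreover $\phi(u)>u$ on $(0,1)$, and $\phi(u)/u\to2\ln2$ as $u\to0$. Put
\[
V_\hid=\frac{c^2}{\phi(r)},\qquad V_\kn=\frac{bc}{\phi(rc/b)}\quad(b>0).
\]

\begin{theorem}\label{thm:sharp}\emph{(Achievable MSE: long blocks)}
Fix $a,b,r$ and $\eta>0$. There is a constant $C=C(a,b,r,\eta)$ with the following property. For every $l$-uniform deployment with $N/L\ge C$ and every $T\ge C\ln(N/L)$, there is a rate-$r$ scheme such that
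\[
D_t(x)\le\omega_t^2(1/l,x)+(1+\eta)\frac{LV}{N}
\]
for all fields, all admissible noise laws, and all $t$, in each of these cases:
\begin{enumerate}
\item[(i)] the thresholds are hidden, $V=V_\hid$, and $x$ is arbitrary;
\item[(ii)] the thresholds are known, $b>0$, $V=V_\kn$, and $\max_{t'}\omega_{t'}(1/l,x)\le1/C$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The construction and its analysis are in Appendix~\ref{app:sharp}.
\end{IEEEproof}

\begin{theorem}\label{thm:exact}\emph{(Exact minimax MSE: constant fields)}
Fix $a$, $b>0$, and $r$, and let $N\to\infty$ with $T/\ln N\to\infty$. Then
\[
ND^*_\hid(0)\to V_\hid,\qquad ND^*_\kn(0)\to V_\kn,\qquad
\liminf ND^*_\real(0)\ge\frac{b^2}{\phi(r)}.
\]
The three lower bounds hold with no condition on $T$.
\end{theorem}
\begin{IEEEproof}
The upper bounds are Theorem~\ref{thm:sharp} with $l=1$. The lower bounds are proved in Appendix~\ref{app:lower}.
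\end{IEEEproof}

\noindent\textbf{Implications:} With hidden thresholds, the factor $M$ in (\ref{eq:old}) is asymptotically replaced by $1/\phi(1/M)$. This is smaller for every $M>1$, and is about $M/(2\ln2)$ for large $M$. With known thresholds, $V_\kn=bc$ for all $r\ge b/c$, so compression down to rate $b/c$ costs nothing. For $a=9b$ and $r=1/10$, the coefficient $1000b^2$ in (\ref{eq:old}) becomes $10b^2$. As $r\to0$, the ratio of $V_\kn$ to $b^2/\phi(r)$ tends to one. In this limit comparators match sensors of infinite precision even in the constant.

\section{Parity Coding and Field Reconstruction Scheme}\label{sec:scheme}

Blocks of $M$ snapshots are handled separately, so we take $T=M$. Each sensor sends one bit. Define
\begin{gather*}
\nu=\frac NL\min\Big\{\frac wc,\frac1M\Big\},\qquad w_k=2^kw,\qquad \lambda_k=2k+\ln\nu,\\
q_k=\min\Big\{1,\frac{c}{9Mw_{k+1}}\Big\},\qquad m_k=\Big\lceil\frac{4c\lambda_k}{q_kw_k}\Big\rceil .
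\end{gather*}
The hypotheses of Theorem~\ref{thm:parity} give $\nu\ge C_0$, and the last term of (\ref{eq:main}) equals $520w^2/\nu$.

\subsection{Encoding}

Sensors are assigned in advance to disjoint \emph{levels} $-1,0,\dots,J-1$. Level $-1$ has $n'=\lceil N/(2L)\rceil$ sensors in every $l$-cell. For $k\ge0$, a level-$k$ cell is a dyadic cube of side $\min\{1,2^k/l\}$, formed as a union of $l$-cells. Level $k$ has $m_k$ sensors in each such cube. Appendix~\ref{app:parity} checks that there are enough sensors. Any that remain are unused.

A sensor $i$ of level $k$ draws from its seed a set $A_i\subseteq\{1,\dots,M\}$, which contains each snapshot independently with probability $q_k$. The sets are independent across sensors. The sensor sends the parity $\prod_{t\in A_i}B_{it}$.

\subsection{Decoding}

To estimate the field at $x$, the fusion center uses at each level only the sensors in the cell containing $x$. It computes intervals $W_t^k$, called \emph{windows}, starting from $W_t^J=[-c,c]$. We write $|W|$ and $\midp W$ for the length and midpoint of an interval.

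A sensor $i$ of level $k$ is \emph{clear at $t$} if
\[
t\in A_i\quad\text{and}\quad R_{it'}\notin W_{t'}^{k+1}\ \text{ for all }t'\in A_i\setminus\{t\}.
\]
We shall see that $W_{t'}^{k+1}$ always contains $Y_{it'}$. So $B_{it'}=+1$ if $R_{it'}$ is to the left of the window, and $B_{it'}=-1$ if it is to the right. The parity of a sensor that is clear at $t$ therefore reveals $B_{it}$.

For $k=J-1,\dots,0$ in turn, and for every $t$, the fusion center examines the level-$k$ sensors that are clear at $t$. Let $u_t^-$ be the largest of their thresholds $R_{it}$ with $B_{it}=+1$, or $-c$ if there is none. Let $u_t^+$ be the smallest with $B_{it}=-1$, or $c$ if there is none. The new windows are
\begin{equation}\label{eq:window}
W_t^k=[u_t^--2w_k,\ u_t^++2w_k]\cap[-c,c].
\end{equation}
If $\sum_t|W_t^k|>9Mw_k$, the decoder \emph{stops} and outputs $\widehat S_t(x)=\midp W_t^{k+1}$ for all $t$.

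If the decoder never stops, it uses the $n'$ sensors of level $-1$ and outputs
\begin{equation}\label{eq:est}
\widehat S_t(x)=\midp W_t^0+\frac{c}{n'\,p_{t,-1}}\sum_{i\text{ clear at }t}B_{it}\,\one(R_{it}\in W_t^0).
\end{equation}
Here
\[
p_{t,k}=q_k\prod_{t'\ne t}\Big(1-q_k\frac{|W_{t'}^{k+1}|}{2c}\Big)
\]
is the probability, given the higher levels, that a level-$k$ sensor is clear at $t$.

The estimate (\ref{eq:est}) rests on a local form of the usual dithering identity. Let $W=[\ell_1,\ell_2]\subseteq[-c,c]$ contain $y$, let $R$ be uniform on $[-c,c]$, and let $B$ be the result of comparing $y$ with $R$. Then
\begin{equation}\label{eq:identity}
c\,\E[B\,\one(R\in W)]=\tfrac12\big[(y-\ell_1)-(\ell_2-y)\big]=y-\midp W.
\end{equation}

The stopping rule constrains only the \emph{average} window length. Requiring all $M$ windows to be short would introduce a factor $\log M$ through a union bound.

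\section{Discussion of Related Estimation and Coding Problems}\label{sec:related}

\subsection{One-Bit Mean Estimation}

The division into localization and refinement is used by Cai and Wei \cite{CW} for Gaussian means. In \cite{Miao,LS2} all queries are fixed in advance, and a coarse estimate is used only to interpret bits already collected. Our decoder follows this principle. Discarding contaminated responses and reweighting the rest, as in (\ref{eq:est}), also has a counterpart in \cite{LS2}. For one snapshot of a constant field, the term $ab/N$ is the bounded-noise analogue of the cost of nonadaptive interval queries found in \cite{LS1,LS2}. The noiseless exponent $2\gamma/(\gamma+d)$ is familiar from boundary estimation \cite{KT}.

The schemes of \cite{Miao,LS2} avoid a polynomial dependence on $a$ by using quantizers with many intervals, which a single comparator cannot realize. Used separately in each cell, they would also pay a localization cost of order $\log(a/b)$ bits per cell. Theorem~\ref{thm:parity} obtains the saving in bits from comparators alone, by mixing snapshots. It avoids the logarithmic cost per cell by sharing the coarse levels among neighboring cells.

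\subsection{Coding with Side Information}

Sending parities to a decoder with side information is the idea of Slepian--Wolf coding \cite{SW}. Resolving a sparse parity with a single unknown is the basic step in decoding LT codes \cite{Luby}. Here the side information is not given, and has to be built level by level from the parities themselves.

Theorem~\ref{thm:sharp} uses a Wyner--Ziv code \cite{WZ}. Lemma~\ref{lem:code} below is a special case of the Poisson matching construction of Li and Anantharam \cite{LA}, with a proof included for completeness. Lossy coding of binary observations at many low-rate sensors was studied by Murayama and Davis \cite{MD}. Our lower bounds combine the van Trees inequality \cite{GL} with a bound on the Fisher information in a message, following the approach of Barnes, Han, and \"Ozg\"ur \cite{BHO}.

\section{Concluding Remarks}\label{sec:concl}

With known thresholds, shared seeds, and a known smoothness class, parity coding attains the minimax MSE up to absolute constants under the rate conditions of Corollary~\ref{cor:order}. One bit per sensor per block is enough for this. Longer blocks can improve only the constant, which we have determined for constant fields.

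Several questions are left open. The exact minimax constant for nonconstant fields is not determined, and Corollary~\ref{cor:order} does not cover total rates below order $\log^2N$. The codes of Theorem~\ref{thm:sharp}, unlike the parity scheme, use exhaustive search. The lower bounds for nonconstant fields use noise laws that differ between sensors, as the model of \cite{WIS} allows. A smaller MSE may be possible when the noise is known to be identically distributed.

\appendices

\section{Proof of Theorem~\ref{thm:parity}}\label{app:parity}

\emph{Step 1: There are enough sensors.}
Let $L_k$ be the number of level-$k$ cells. Then $L_k\le L$ and $L_k\le1+2^{-k}L$. Since $c/(q_kw_k)=\max\{c/w_k,18M\}$, we have $m_k\le5\lambda_k(c/w_k+18M)$. Also $\sum_{k\ge0}2^{-k}\lambda_k=4+2\ln\nu$, and both $Lc/w$ and $LM$ are at most $N/\nu$. Therefore
\begin{align*}
\sum_{k=0}^{J-1}L_km_k
&\le5\sum_{k=0}^{J-1}\lambda_k\Big[2^{-k}\frac{Lc}{w}+18M(1+2^{-k}L)\Big]\\
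&\le95(4+2\ln\nu)\frac N\nu+90M(J^2+J\ln\nu).
\end{align*}
For $\nu\ge10^4$ the first term is at most $0.22N$, and $\ln^2\nu\le\nu/100\le N/(100M)$. Together with $J^2\le N/(10^4M)$, this bounds the second term by $0.099N$. The total is less than $N/3$.

After level $-1$ is chosen, $L\lfloor N/(2L)\rfloor\ge N/3$ sensors are free. Fill levels $0,1,\dots,J-1$ in this order. The cells are nested, so just before level $k$ is filled all level-$k$ cells have the same number of free sensors. By the count above, this number is at least $m_k$.

\emph{Step 2: The windows are always valid.}
Fix $x$ satisfying (\ref{eq:local}) and write $s_t=s_t(x)$. A sensor used at level $k\ge0$ has
\begin{equation}\label{eq:near}
|Y_{it}-s_t|\le b+2^k\Delta\le w_k,
\end{equation}
and a sensor used at level $-1$ has $|Y_{it}-s_t|\le w_0$. We claim that every computed window satisfies
\begin{equation}\label{eq:valid}
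W_t^k\supseteq[s_t-w_k,s_t+w_k]\cap[-c,c].
\end{equation}
This is trivial for $k=J$. If it holds for $k+1$, then the windows $W_t^{k+1}$ contain the readings of the level-$k$ sensors, so the bits of clear sensors are recovered correctly. By (\ref{eq:near}), $u_t^-\le s_t+w_k$ and $u_t^+\ge s_t-w_k$. Now (\ref{eq:window}) gives (\ref{eq:valid}) for $k$. The case $k=0$ shows that the bits used in (\ref{eq:est}) are also correct.

\emph{Step 3: The windows are short.}
Let $\mathcal H_k$ be the $\sigma$-field generated by the noise, thresholds, and seeds of the sensors of levels at least $k$. Let $\mathcal R_k\in\mathcal H_{k+1}$ be the event that the decoder has not stopped at any level above $k$. For $-1\le k\le J-1$, on $\mathcal R_k$ we have $\sum_t|W_t^{k+1}|\le9Mw_{k+1}$. (For $k=J-1$ this follows from $c\le w_J$.) Hence, on $\mathcal R_k$,
\begin{equation}\label{eq:clear}
p_{t,k}\ge q_k\Big(1-q_k\frac{9Mw_{k+1}}{2c}\Big)\ge\frac{q_k}2.
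\end{equation}
Given $\mathcal H_{k+1}$, the level-$k$ sensors are independent. Whether sensor $i$ is clear at $t$ depends only on $A_i$ and $(R_{it'})_{t'\ne t}$. This event is therefore independent of $(R_{it},Z_{it})$, whatever the dependence of the noise over time.

Let $0\le k\le J-1$, and work on $\mathcal R_k$ conditionally on $\mathcal H_{k+1}$. Put
\[
g_t^-=(s_t-w_k-u_t^-)_+,\qquad g_t^+=(u_t^+-s_t-w_k)_+,
\]
so that $|W_t^k|\le6w_k+g_t^-+g_t^+$. Suppose $g_t^->y>0$. Then the interval $[s_t-w_k-y,\,s_t-w_k)$ lies to the right of $u_t^-$, and hence inside $[-c,c]$. It contains no threshold of a clear sensor, because by (\ref{eq:near}) such a sensor would have output $+1$. Each level-$k$ sensor is clear with threshold in this interval with probability $p_{t,k}\,y/(2c)$. The same argument applies to $g_t^+$, so by (\ref{eq:clear})
\[
\Prob(g_t^\pm>y\mid\mathcal H_{k+1})\le\exp\Big(-\frac{m_kq_ky}{4c}\Big)\le e^{-\lambda_ky/w_k}.
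\]
Since $\lambda_k\ge1$, the conditional second moment of $g_t^\pm$ is at most $2w_k^2$, and the conditional mean of $(g_t^\pm-w_k)_+$ is at most $w_ke^{-\lambda_k}$. The first bound, Minkowski's inequality, and $6+2\sqrt2<9$ give
\begin{equation}\label{eq:second}
\E\big[|W_t^k|^2\,\one_{\mathcal R_k}\big]\le81w_k^2.
\end{equation}
This also holds for $k=J$, since $2c\le2w_J$.

If the decoder stops at level $k$, then $\sum_t[(g_t^--w_k)_++(g_t^+-w_k)_+]>Mw_k$. The second bound and Markov's inequality give, on $\mathcal R_k$,
\begin{equation}\label{eq:stop}
\Prob(\text{stop at level }k\mid\mathcal H_{k+1})\le2e^{-\lambda_k}.
\end{equation}

\emph{Step 4: The error when the decoder stops.}
If it stops at level $k$, the error is at most $|W_t^{k+1}|/2$ by (\ref{eq:valid}). This length is $\mathcal H_{k+1}$-measurable, and $\mathcal R_k\subseteq\mathcal R_{k+1}$. By (\ref{eq:second}) and (\ref{eq:stop}), the stopping events contribute to the MSE at most
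\[
\sum_{k\ge0}\frac{81w_{k+1}^2}{4}\cdot2e^{-\lambda_k}
=\frac{162w^2}{\nu}\sum_{k\ge0}\Big(\frac4{e^2}\Big)^k\le\frac{354w^2}{\nu}.
\]

\emph{Step 5: The error when it does not stop.}
Work on $\mathcal R_{-1}$ conditionally on $\mathcal H_0$. By (\ref{eq:identity}), the independence noted in Step~3, and $\E Z_{it}=0$, the mean of (\ref{eq:est}) is the average of $s_t(x_i)$ over the $n'$ sensors. Its bias is thus at most $\omega_t(1/l,x)$ in absolute value. The $n'$ sensors contribute independent terms, so by (\ref{eq:clear}) its variance is at most
\[
\frac{c^2}{n'p_{t,-1}}\cdot\frac{|W_t^0|}{2c}\le\frac{c|W_t^0|}{n'q_{-1}}\le\frac{2L}{N}|W_t^0|\max\{c,9Mw\}.
\]
By (\ref{eq:second}), $\E[|W_t^0|\one_{\mathcal R_{-1}}]\le9w$. Hence $\mathcal R_{-1}$ contributes at most $\omega_t^2(1/l,x)+162w^2/\nu$ to the MSE. Adding Step~4 proves (\ref{eq:main}). \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

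For $0<\rho<1$ and $\zeta\ge0$ put $\Lambda(\zeta)=\frac12[(1+\rho)^{1+\zeta}+(1-\rho)^{1+\zeta}]$. Then $\Lambda\ge1$, $\Lambda(0)=1$, and $\Lambda'(0)=\iota(\rho)\ln2$.

\begin{lemma}\label{lem:code}
Let $T',K\ge1$ be integers. There is a seeded encoder which maps $B\in\{\pm1\}^{T'}$ to a word $U\in\{\pm1\}^{T'}$ and a message in $\{1,\dots,K\}$. There is also a decoder which computes a word $\widehat U$ from the seed, the message, a set $E$ of positions, and $(B_t)_{t\notin E}$. For every fixed $B$ and $E$, and $0<\zeta\le1$, they satisfy
\[
\E U_t=\rho B_t,\qquad \Prob(\widehat U\ne U)\le K^{-\zeta}\Lambda(\zeta)^{|E|}.
\]
\end{lemma}
\begin{IEEEproof}
The seed gives each word $u$ a standard exponential variable $\xi_u$ and a uniform label in $\{1,\dots,K\}$, all independent. Define the probability vectors
\[
P(u)=2^{-T'}\prod_t(1+\rho u_tB_t),\qquad Q(u)=2^{-T'}\prod_{t\notin E}(1+\rho u_tB_t).
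\]
The encoder takes $U$ to minimize $\xi_u/P(u)$ and sends its label. The decoder minimizes $\xi_u/Q(u)$ among the words with that label.

The word $U$ has law $P$, so $\E U_t=\rho B_t$. The minimum $\tau=\xi_U/P(U)$ is standard exponential and independent of $U$. Given $U=u$ and $\tau$, each $\xi_v-\tau P(v)$ with $v\ne u$ is standard exponential. An error requires some $v\ne u$ with the same label and with $\xi_v\le\tau Q(v)P(u)/Q(u)$. For a given $v$ this has conditional probability at most $\tau Q(v)P(u)/(KQ(u))$. Summing over $v$ and averaging over $\tau$ gives
\[
\Prob(\widehat U\ne U\mid U)\le\min\Big\{1,\ \frac1K\prod_{t\in E}(1+\rho U_tB_t)\Big\}.
\]
Apply $\min\{1,y\}\le y^\zeta$ and average over $U$.
\end{IEEEproof}

We prove case (ii) first. Put $n=N/L$. Each $l$-cell is treated separately, and all seeds are independent.

\emph{Parameters.} Choose $\rho>0$ with $\rho^2$ slightly below $\phi(rc/b)$, so that $(b/c)\iota(\rho)<r$. Then choose $\delta\in(0,1)$ small and put $p=(b+3\delta)/c$. This can be done so that
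\[
p\le1,\qquad p\,\iota(\rho)<r,\qquad \frac{c^2p}{(1-\delta)\rho^2}\le(1+\eta/2)V_\kn .
\]
Since $\Lambda'(0)=\iota(\rho)\ln2$, some $\zeta\in(0,1]$ has $\chi:=\zeta r\ln2-p(\Lambda(\zeta)-1)>0$. Let $T_0=\lceil3\chi^{-1}\ln n\rceil$. For $C$ large the hypotheses give $T\ge\max\{T_0,2/r\}$ and $\omega_{t'}(1/l,x)\le\delta$ for all $t'$. Split the snapshots into blocks with lengths in $[T_0,2T_0)$.

\emph{Pilot sensors.} Let $H=\lceil2/r\rceil$, and set aside $H$ groups of $m=\lfloor\delta n/H\rfloor$ sensors. Each group sends its raw outputs for one residue class of $t$ modulo $H$. This takes at most $\lceil T/H\rceil\le rT$ bits per sensor. Let $\tilde s_t$ be $c$ times the average of the $m$ pilot bits of snapshot $t$, and put
\[
W_t=[\tilde s_t-b-3\delta,\ \tilde s_t+b+3\delta]\cap[-c,c].
\]
The mean of $\tilde s_t$ is within $\delta$ of $s_t(x)$. Fix a block, of length $T'$, and let $\mathcal G$ be the event that $|\tilde s_t-s_t(x)|\le2\delta$ throughout it. Hoeffding's inequality gives
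\[
\Prob(\mathcal G^c)\le4T_0\,e^{-m\delta^2/(2c^2)}=o(1/n).
\]
On $\mathcal G$, each window $W_t$ of the block contains all the readings $Y_{it}$ in the cell.

\emph{Remaining sensors.} Each of the other $n'\ge(1-\delta)n$ sensors applies Lemma~\ref{lem:code} to the block, with $K=2^{\lfloor rT'\rfloor}$. The decoder uses $E_i=\{t:R_{it}\in W_t\}$ and infers the other bits from the thresholds. Condition on pilot data in $\mathcal G$. The inferred bits are then correct. The events $\{t\in E_i\}$ are independent, each with probability at most $p$. Hence
\[
\Prob(\widehat U_i\ne U_i)\le2^{1-\zeta rT'}\big(1+p(\Lambda(\zeta)-1)\big)^{T'}\le2e^{-\chi T'}\le2n^{-3}.
\]

\emph{Estimate.} Consider
\[
\widetilde S_t=\midp W_t+\frac{c}{n'\rho}\sum_iU_{it}\,\one(R_{it}\in W_t).
\]
Under the same conditioning, Lemma~\ref{lem:code} and (\ref{eq:identity}) show that its mean is the average of the $s_t(x_i)$. Its variance is at most $c^2p/(n'\rho^2)\le(1+\eta/2)V_\kn/n$. The fusion center computes the same expression with $\widehat U_i$ in place of $U_i$, and clips it to $[-a,a]$. Clipping does not increase the error, and it bounds the squared error by $4a^2$ on the failure events. Thus
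\[
D_t(x)\le\omega_t^2(1/l,x)+(1+\eta/2)\frac{V_\kn}{n}+4a^2\big(\Prob(\mathcal G^c)+2n^{-2}\big).
\]
The last term is at most $\eta V_\kn/(2n)$ when $C$ is large. This proves (ii).

For (i), use no pilots, take $W_t=[-c,c]$ and $p=1$, and choose $\rho^2$ slightly below $\phi(r)$. Every $E_i$ is then the whole block. The decoder needs no thresholds, and neither their independence over time nor the smoothness condition is used. The same calculation gives the bound with $V_\hid$. \hfill$\blacksquare$

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:exact}}\label{app:lower}

\subsection{The Information in a Message}

\begin{lemma}\label{lem:info}
Let $X_1,\dots,X_m$ be independent random signs with means in $[-\mu,\mu]$, where $\mu<1$. Let $F$ be a function of them with at most $2^k$ values, and put $\widehat X_t=\E[X_t\mid F]$. Then
\[
\sum_t\var\widehat X_t\le\min\big\{2k\ln2,\ \ m\,\phi\big(k/m+\iota(\mu)\big)\big\}.
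\]
\end{lemma}
\begin{IEEEproof}
By independence, the mutual informations in bits satisfy $\sum_tI(X_t;F)\le k$. Pinsker's inequality gives $\var\widehat X_t\le2\ln2\cdot I(X_t;F)$, which proves the first bound. Next, $I(X_t;F)=\E\iota(\widehat X_t)-\iota(\E X_t)$, so $\sum_t\E\iota(\widehat X_t)\le k+m\iota(\mu)$. Since $\var\widehat X_t\le\E\widehat X_t^2=\E\phi(\iota(\widehat X_t))$, the second bound follows from Jensen's inequality.
\end{IEEEproof}

We use the van Trees inequality \cite{GL} in the following form. Let $\theta$ have density $\epsilon^{-1}\cos^2(\pi\theta/(2\epsilon))$ on $[-\epsilon,\epsilon]$. Let a finite-valued observation have positive probabilities that are smooth in $\theta$, with Fisher information $\mathcal J(\theta)$. Then every estimator of $\theta$ has Bayes MSE at least $(\E\mathcal J(\theta)+\pi^2/\epsilon^2)^{-1}$.

Fix a deployment and a scheme. We test the scheme on fields
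\begin{equation}\label{eq:test}
s_t(x)=y_0+\theta_t\psi(x),\qquad|\theta_t|\le\epsilon,
\end{equation}
where $0\le\psi\le1$ and $\psi(z)=1$ at some point $z$. The choices below ensure that these fields lie in $\mathcal S(\omega)$. Let $\mathcal I=\{i:\psi(x_i)>0\}$, and make the sensors outside $\mathcal I$ noiseless. For a number $\beta>\epsilon$, let $X_{it}$, $i\in\mathcal I$, be independent signs with means $\theta_t\psi(x_i)/\beta$. These signs arise in the three models as follows.
\begin{itemize}
\item \emph{Known thresholds.} Put $Y_{it}=y_0+\beta X_{it}$. The noise has mean zero, and is admissible if $\beta+\epsilon\le b$. Let $E_i=\{t:y_0-\beta\le R_{it}<y_0+\beta\}$. For $t\notin E_i$, the threshold determines $B_{it}$. Let $\Sigma$ consist of all thresholds and seeds.
\item \emph{Real readings.} Use the same readings and the same $\Sigma$, with $E_i=\{1,\dots,T\}$.
\item \emph{Hidden thresholds.} Take zero noise, $y_0=0$, and independent thresholds. Then $X_{it}=B_{it}$ has the required law with $\beta=c$. Let $E_i=\{1,\dots,T\}$, and let $\Sigma$ consist of all seeds and the thresholds of the sensors outside $\mathcal I$.
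\end{itemize}
In each case $\Sigma$ is independent of the $X_{it}$, and its law does not depend on $\theta$. Given $\Sigma$, the messages from outside $\mathcal I$ are fixed, and the message $F_i$ of $i\in\mathcal I$ is a function of $(X_{it})_{t\in E_i}$. Each of its probabilities is a polynomial in $\theta$ that is either identically zero or positive on $[-\epsilon,\epsilon]^T$.

Put $\mu=\epsilon/\beta$ and $\mu_{it}=\E X_{it}$. The score of $X_{it}$ for $\theta_t$ is
\[
\frac{\psi(x_i)}{\beta}\cdot\frac{X_{it}-\mu_{it}}{1-\mu_{it}^2},
\]
and the score of $F_i$ is the conditional expectation of this given $F_i$. So, given $\Sigma$, the Fisher information of $F_i$ for $\theta_t$ is at most $\var(\E[X_{it}\mid F_i])/(\beta^2(1-\mu^2)^2)$, and it vanishes for $t\notin E_i$. Fisher information adds over the sensors.

Give the $\theta_t$ independent squared-cosine priors. Apply the van Trees inequality to $\widehat S_t(z)-y_0$, conditionally on $\Sigma$ and on the other coordinates of $\theta$. Average over these and over $t$, using the convexity of $1/y$. With Lemma~\ref{lem:info} this yields
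\begin{equation}\label{eq:vt}
D\ge\Big[\frac{\sum_{i\in\mathcal I}\E\,\Gamma(|E_i|)}{T\beta^2(1-\mu^2)^2}+\frac{\pi^2}{\epsilon^2}\Big]^{-1},
\end{equation}
where $\Gamma(0)=0$ and $\Gamma(m)=\min\{2rT\ln2,\ m\phi(rT/m+\iota(\mu))\}\le m$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $l$ and put $n=N/L$, which need not be an integer. Some $l$-cell contains at most $n$ sensors. Let $z$ be its center, and put
\[
\psi(x)=(1-2l\|x-z\|)_+,\qquad\alpha=\tfrac12\min\{a,\omega(1/l)\}.
\]
Then $|\mathcal I|\le n$. If $|y_0|\le a/2$ and $\epsilon\le\alpha$, the fields (\ref{eq:test}) are bounded by $a$. Their modulus at $h$ is at most $\omega(1/l)\min\{1,lh\}$, which is at most $\omega(h)$ by concavity and monotonicity. For $l=1$ we may instead use the constant family, with $\psi\equiv1$ and $\alpha=a/2$.

Consider known thresholds with an arbitrary joint law. Define
\[
v(l)=\frac{b^2}{nr}+\frac{ab}{n}+\frac{a^2}{n^2}\quad\text{if }nr\ge\tfrac12,\qquad v(l)=\infty\quad\text{otherwise}.
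\]
We claim that, for either family and an absolute constant $\kappa_1>0$,
\begin{equation}\label{eq:claim}
D\ge\kappa_1\min\{\alpha^2,v(l)\}.
\end{equation}
We may assume $\alpha>0$. There are three bounds to combine.

\emph{(a) Too few bits.} Let $nr<1/2$. Take zero noise and $\theta_t=\alpha X_t$, with independent uniform signs $X_t$. Given the thresholds and seeds, the messages together take at most $2^{T/2}$ values. By Lemma~\ref{lem:info}, the average over $t$ of the MSE at $z$ is at least $(1-\ln2)\alpha^2$. This proves (\ref{eq:claim}) in this case. From now on let $nr\ge1/2$.

\emph{(b) Too few thresholds.} Take zero noise, $\epsilon=\min\{\alpha,a/(4n)\}$, $\theta_1=\pm\epsilon$, and $\theta_t=0$ for $t>1$. If $y_0$ is uniform on $[-a/2,a/2]$, a given threshold is within $\epsilon$ of $y_0$ with probability at most $2\epsilon/a$. Hence for some fixed $y_0$, with probability at least $1/2$, no $R_{i1}$ with $i\in\mathcal I$ is within $\epsilon$ of $y_0$. On that event the two fields produce the same estimate. Therefore
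\[
D\ge\frac{\epsilon^2}2\ge\frac1{32}\min\Big\{\alpha^2,\frac{a^2}{n^2}\Big\}.
\]

\emph{(c) Noise.} Let $b>0$, $\beta=b/2$, and $\epsilon=\min\{\alpha,b/4\}$, so that $\mu\le1/2$. The same averaging gives a $y_0$ with $\sum_{i\in\mathcal I}\E|E_i|\le nTb/a$. Put $u=\max\{b^2/(nr),ab/n\}$. The first term in the bracket of (\ref{eq:vt}) is at most
\[
\frac{64n}{9b^2}\min\{2r\ln2,\ b/a\}\le\frac{10}{u}.
\]
Hence $D\ge\frac1{20}\min\{\alpha^2,b^2/16,u\}$.

If $u\le2b^2$, then (c) gives $D\ge\min\{\alpha^2,u\}/640$. Otherwise, since $b^2/(nr)\le2b^2$, we have $u=ab/n>2b^2$. This implies $u\le a^2/n^2$, and (b) gives the same inequality. As $v(l)\le3\max\{u,a^2/n^2\}$, this inequality and (b) prove (\ref{eq:claim}). For $b=0$, (b) alone suffices.

For real readings, (a) is unchanged and (c) holds with $u=b^2/(nr)$. So (\ref{eq:claim}) holds with $v(l)=b^2/(nr)$ for $nr\ge1/2$ and $v(l)=\infty$ otherwise. For hidden thresholds, take $\epsilon=\alpha\le c/2$ in (\ref{eq:vt}). The first term in the bracket is at most $10nr/c^2$, so (\ref{eq:claim}) holds with $v(l)=c^2/(nr)$ for all $l$.

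In each model the corresponding $\Psi$ equals $\min_l\{\omega^2(1/l)+v(l)\}$, taken over powers of two. If no such $l$ has $v(l)\le\omega^2(1/l)$, then $\Psi\le2v(1)$. The theorem then follows from (\ref{eq:claim}) for the constant family. Otherwise there is a largest such $l$, and concavity gives
\[
\Psi\le2\omega^2(1/l)\le8\omega^2(1/(2l)).
\]
Since $v(2l)>\omega^2(1/(2l))$, applying (\ref{eq:claim}) at $2l$ yields $D\ge(\kappa_1/32)\min\{a^2,\Psi\}$. \hfill$\blacksquare$

\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:exact}}

Take $\psi\equiv1$, $y_0=0$, and $0<\epsilon<\min\{a,b/2\}$. Then $\E|E_i|=pT$ for every sensor, where
\[
(\beta,p)=\Big(b-\epsilon,\frac{b-\epsilon}{c}\Big),\qquad(b-\epsilon,1),\qquad(c,1)
\]
for known thresholds, real readings, and hidden thresholds respectively. The function $m\mapsto m\phi(rT/m+\iota(\mu))$, with value zero at $m=0$, is concave because it is a perspective of a concave function. Jensen's inequality and (\ref{eq:vt}) give, for every $T$ and every scheme,
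\[
D\ge\Big[\frac{Np\,\phi(r/p+\iota(\mu))}{\beta^2(1-\mu^2)^2}+\frac{\pi^2}{\epsilon^2}\Big]^{-1},\qquad\mu=\frac\epsilon\beta .
\]
Multiply by $N$, let $N\to\infty$, and then let $\epsilon\to0$. The three limits are $bc/\phi(rc/b)$, $b^2/\phi(r)$, and $c^2/\phi(r)$. \hfill$\blacksquare$

\end{document}
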